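\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\qed}{\mbox{$\square$}}
\newcommand{\Proof}{\noindent{\bf Proof:} }
\newcommand{\U}{{\bf X}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\w}{{\bf w}}
\newcommand{\cX}{{\cal X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tV}{\widetilde{V}}

\title{Likelihood-Equivalent Parameter Priors for\\
Bayesian Networks with Hidden Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent For discrete Bayesian networks without hidden variables, one
prior network and one effective sample size determine a parameter prior
for every structure. The resulting BDe marginal likelihood is a product of
local terms and is the same for equivalent structures. We extend this
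construction to all structures with hidden variables whose numbers of
states are unrestricted. Our priors are proper and conjugate, they are
independent and modular across confounded components, and they give exactly
the same marginal likelihood to any two structures that represent the same
observed distributions. No description of the equivalent structures is
needed. The priors come from a single rule, which attaches a measure to a
set of distributions and respects every rational factorization of that set.
The rule returns the BDe prior when nothing is hidden, and it applies as
well to ancestral graphs, latent class models, Markov networks, and sigmoid
networks. We also show that independence and modularity cannot in general
be retained node by node.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Bayesian network with hidden variables explains the dependencies among
measured quantities partly by quantities that are never measured. To learn
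the structure of such a network by Bayesian methods, one needs a parameter
prior for every candidate. For networks without hidden variables, Heckerman
and Geiger (1995) derive all of these priors from a few assessments, using
parameter independence, modularity, and likelihood equivalence. In the
discrete case the outcome is the BDe prior of Heckerman et al.\ (1995).
Here we show that the same assessments, and the same three principles,
suffice when there are hidden variables.

Let $\U=\{X_1,\ldots,X_n\}$ be the observed variables. Each has finitely
many values, at least two, and $\cX$ denotes the set of configurations $\x$
of $\U$. A {\em structure} $S$ is a directed acyclic graph whose nodes are
$\U$ and any finite number of hidden variables. Its {\em model} $M(S)$ is
the set of strictly positive distributions on $\cX$ that are margins of
distributions factoring according to $S$. Unless we say otherwise, the
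hidden variables may have any finite numbers of states. Suppose that a
random sample $D$ contains $N(\x)$ cases with configuration $\x$. Given a
prior $\pi_S$ on $M(S)$, the marginal likelihood of $S$ is
\begin{equation}\label{eq:ml}
p(D|S)=\int \prod_{\x} p(\x)^{N(\x)}\;\pi_S(dp).
\end{equation}
Our only inputs are an effective sample size $\alpha>0$ and a positive
distribution $p_0$ on $\cX$, which can be assessed as a prior network. We
write $\alpha(\x)=\alpha\,p_0(\x)$.

Likelihood equivalence alone is easy to obtain, by choosing one prior for
each model. Independence and modularity alone are also easy to obtain, by
choosing one prior for each component of a structure. The difficulty is to
have all three. Equivalent structures break the same model into components
in different ways, and each component recurs in many inequivalent
structures. Without hidden variables, equivalent structures are connected
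by covered arc reversals (Chickering, 1995), so there is only one kind of
change of variables to check. With hidden variables, only partial
descriptions of equivalence are available (Evans, 2016; Ansanelli et al.,
2025).

The usual Bayesian treatment places Dirichlet priors on all nodes, hidden
ones included (e.g., Chickering and Heckerman, 1997). As we shall see, it
violates likelihood equivalence. Silva and Ghahramani (2009) develop priors
for given mixed graphs, and Richardson et al.\ (2011) use a truncated
Dirichlet prior for the instrumental-variable model. The nested Markov
models of Evans and Richardson (2019) can be scored by BIC, which is a
large-sample approximation. Dawid and Lauritzen (1993, 2001) study
compatible priors for decomposable models and for submodels obtained by
conditioning. We know of no earlier system of priors that has all three
properties on all structures with hidden variables.

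Our construction does not refer to a graph. It attaches to a set of
distributions a weighted Bergman kernel of the complex algebraic variety
that the set spans. The invariance and product properties of Bergman
kernels are classical (Kobayashi, 1959). Our contribution is a weight,
built from the likelihood, for which these properties become the three
principles and the kernel yields the Dirichlet prior, together with a proof
that the kernel does not vanish for any hidden-variable structure. That
proof borrows an idea from the theory of canonical forms of Arkani-Hamed et
al.\ (2017), in the Hodge-theoretic version of Brown and Dupont (2025): a
corner of a real region forces the existence of a differential form with
logarithmic poles. Canonical forms were linked to marginal likelihood
integrals by Sturmfels and Telen (2021) and Borinsky et al.\ (2023).

\section{Examples}\label{sec:eg}

We first describe the components of a structure. Delete every arc that
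leaves an observed node, and call the connected components of the remaining
graph {\em districts}. For a district $C$, let
\[
q_C(\x)=\sum\ \prod_{W\in C}p(w|{\bf pa}_W),
\]
where the sum is over the values of the hidden variables in $C$. Every
hidden parent of a node in $C$ belongs to $C$. Thus $q_C$ depends only on
the observed variables that are in $C$ or are parents of nodes in $C$. If
$X_1,\ldots,X_n$ are numbered consistently with $S$ and $p>0$, then
\begin{equation}\label{eq:tian}
p(\x)=\prod_C q_C(\x),\qquad
q_C(\x)=\prod_{X_i\in C}p(x_i|x_1,\ldots,x_{i-1})
\end{equation}
(Tian and Pearl, 2002). Let $K_C$ be the set of all strictly positive
functions $q_C$ that can arise. Different districts use different node
parameters, so multiplication is a bijection from $\prod_C K_C$ onto
$M(S)$. When nothing is hidden, the districts are the single nodes and the
$q_C$ are the usual conditional probability tables.

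As a first example, let $X$ and $Y$ be binary and $L$ hidden. The structures
$X\to Y$, $X\leftarrow Y$, and $X\leftarrow L\to Y$ have the same model,
even if $L$ is binary, and they break it up in three different ways. Take
the usual Dirichlet priors with $\alpha=4$, a uniform prior network, and
binary $L$. A sample of two identical cases has probability
$\frac14\cdot\frac25=\frac{12}{120}$ under the first two structures, and
$\frac35\cdot\frac19+\frac25\cdot\frac1{16}=\frac{11}{120}$ under the third.

The second example is the instrumental-variable structure $Z\to X\to Y$,
$X\leftarrow L\to Y$, with binary observed variables. Its model has the
full dimension, but is restricted by inequalities (Pearl, 1995).

The third example is $X_1\to X_2\to X_3\to X_4$, $X_2\leftarrow L\to X_4$.
For $C=\{X_2,L,X_4\}$, the sum $\sum_{x_2}q_C$ does not depend on $x_1$.
This is an equality constraint that is not a conditional independence
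(Verma and Pearl, 1990). In general, models are restricted in both ways,
and the sets $K_C$ are curved.

\section{Assumptions for Hidden Variables}\label{sec:ass}

We state the assumptions of Heckerman and Geiger (1995) with districts in
place of nodes. Section~\ref{sec:nodes} shows why some such change is
needed.

\begin{assumption}[Parameter Independence]\label{ass:pi}
For every structure $S$, the factors $q_C$ of its districts are mutually
independent under $\pi_S$.
\end{assumption}

\begin{assumption}[Prior Modularity]\label{ass:pm}
If districts $C_1$ of $S_1$ and $C_2$ of $S_2$ satisfy $K_{C_1}=K_{C_2}$,
then $q_{C_1}$ under $\pi_{S_1}$ and $q_{C_2}$ under $\pi_{S_2}$ have the
same distribution.
\end{assumption}

\noindent The condition $K_{C_1}=K_{C_2}$ holds, in particular, if the two
districts have the same nodes and these nodes have the same parents.

\begin{assumption}[Likelihood Equivalence]\label{ass:le}
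If $M(S_1)=M(S_2)$, then $\pi_{S_1}=\pi_{S_2}$.
\end{assumption}

\noindent A prior on a simplex is determined by its moments. Hence the
conclusion of Assumption~\ref{ass:le} is equivalent to $p(D|S_1)=p(D|S_2)$
for all $D$. Our main result is that the three assumptions can be met for
all structures at once.

\begin{theorem}\label{thm:main}
Every structure $S$ can be assigned a measure $\mu_S$ on $M(S)$ so that the
following hold for every $\alpha$ and $p_0$.
\begin{enumerate}
\item[(a)] The prior
$\pi_S(dp)\propto\prod_{\x}p(\x)^{\alpha(\x)}\,\mu_S(dp)$ is proper. It has
the same null sets as the volume measure of $M(S)$ in its own dimension.
\item[(b)] These priors satisfy Assumptions~\ref{ass:pi}, \ref{ass:pm}, and
\ref{ass:le}.
\item[(c)] If $S$ has no hidden variables, then $\pi_S$ is the BDe prior.
That is, the vectors $(\theta_{ijk})_k=(p(x_i^k|{\bf pa}_i^j))_k$ are
independent and Dirichlet, with parameters
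$\alpha_{ijk}=\alpha\,p_0(x_i^k,{\bf pa}_i^j)$.
\end{enumerate}
\end{theorem}

\noindent We construct the measures in Section~\ref{sec:con} and complete
the proof in Section~\ref{sec:consis}.

\section{The Construction of the Priors}\label{sec:con}

It is convenient to treat models and their factors alike. A {\em mechanism}
is a nonempty semialgebraic set $K$ of functions $q:\cX\to(0,1]$ whose
Zariski closure $V\subseteq\C^{\cX}$ is irreducible. The complex dimension
$d$ of $V$ equals the real dimension of $K$, and a proper subvariety of $V$
meets $K$ in a set of $d$-dimensional volume zero. Mechanisms
$K_1,\ldots,K_r$ form a {\em factorization} of $K$ if pointwise
multiplication is a bijection from $K_1\times\cdots\times K_r$ onto $K$,
and its inverse is given by real rational functions defined on $K$.

The weight we use is the likelihood of a sample that contains every
configuration once,
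\[
F(q)=\prod_{\x\in\cX}q(\x),
\]
regarded as a function on $V$. For rational $d$-forms
$\phi=h\,dz_1\wedge\cdots\wedge dz_d$ and
$\psi=k\,dz_1\wedge\cdots\wedge dz_d$ on $V$, let $\phi\bar\psi$ denote
$h\bar k$ times Lebesgue measure in the complex coordinates $z$. This does
not depend on the coordinates. Define $\Omega(K)$ to be the vector space of
rational $d$-forms $\phi$ such that
\begin{equation}\label{eq:omega}
\int_V |F|^{2\eps}\,\phi\bar\phi<\infty
\quad\mbox{for all sufficiently small }\eps>0.
\end{equation}
The integral is over the smooth points of $V$. It is unchanged if $V$ is
replaced by a birationally equivalent variety. We call $K$ {\em admissible}
if $\Omega(K)\ne0$. A one-point mechanism is admissible and receives the
point mass.

By Hironaka (1964), there is a smooth projective variety $\tV$, birational
to $V$ over $\R$, on which the zeros and poles of $F$ have simple normal
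crossings. Thus, near each point,
\begin{equation}\label{eq:snc}
F=u\,z_1^{a_1}\cdots z_d^{a_d},
\end{equation}
where the $z_j$ are local coordinates, $u$ is holomorphic and nonzero, and
the $a_j$ are integers. The coordinates can be taken real at real points.
We call $\tV$ a {\em resolution}, and write $B$ for the union of the
hypersurfaces of $\tV$ along which $F$ vanishes.

\begin{lemma}\label{lem:omega}
On any resolution, $\Omega(K)$ is the space of $d$-forms that have at most
simple poles along $B$ and no other poles. In particular, it has finite
dimension. If $\phi_1,\ldots,\phi_s$ is a basis, then the matrix
\[
G_{ij}(\eps)=\int_V|F|^{2\eps}\,\phi_i\bar\phi_j
\]
extends meromorphically to a neighborhood of $\eps=0$.
\end{lemma}

\Proof Suppose that $\phi$ and $F$ have orders $k$ and $a$ along an
irreducible hypersurface. Near a general point of the hypersurface, the
integral in Equation~\ref{eq:omega} converges if and only if $k+\eps a>-1$.
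This holds for all small $\eps>0$ if and only if
\begin{equation}\label{eq:order}
k\ge0,\qquad\mbox{or}\qquad k=-1\mbox{ and }a>0.
\end{equation}
Conversely, if Condition~\ref{eq:order} holds along every hypersurface, then
in the coordinates of Equation~\ref{eq:snc} the integrand is at most a
constant times
\[
\prod_{a_j>0}|z_j|^{2\eps a_j-2}\prod_{a_j<0}|z_j|^{2\eps a_j}.
\]
This is locally integrable for small $\eps$, and $\tV$ is compact. Thus
$\Omega(K)$ is the space of sections of a line bundle on a projective
variety, and has finite dimension.

By a partition of unity, $G_{ij}(\eps)$ is a finite sum of integrals of the
displayed product against smooth, compactly supported functions that are
entire in $\eps$. Pass to polar coordinates. For each $j$ with $a_j>0$,
integrate by parts in $\rho=|z_j|$:
\[
\int_0^\infty\rho^{2\eps a_j-1}h(\rho)\,d\rho
=-\frac1{2\eps a_j}\int_0^\infty\rho^{2\eps a_j}h'(\rho)\,d\rho.
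\]
The remaining integrals are holomorphic near $\eps=0$. Hence so is
$\eps^dG(\eps)$. \qed

\medskip
Let $K$ be admissible. For small $\eps>0$ the matrix $G(\eps)$ is positive
definite, so Lemma~\ref{lem:omega} gives
\begin{equation}\label{eq:A}
G(\eps)^{-1}=\eps^{\kappa}\,(A+O(\eps))
\end{equation}
for an integer $\kappa$ and a nonzero positive semidefinite matrix $A$. In
real local coordinates $v_1,\ldots,v_d$ at a general real point of $V$,
write $\phi_i=h_i\,dv_1\wedge\cdots\wedge dv_d$, and let $h$ be the column
vector of the $h_i$. We define the {\em reference measure} and the prior of
$K$ by
\begin{equation}\label{eq:rule}
\mu_K=(h^*Ah)^{1/2}\,dv_1\cdots dv_d,\qquad
\pi_K(dq)\propto 1_K(q)\prod_{\x}q(\x)^{\alpha(\x)}\,\mu_K(dq),
\end{equation}
where the star denotes conjugate transpose, and proper subvarieties receive
no mass. A change of coordinates multiplies $h$ by a Jacobian. A change of
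basis replaces $h$ by $Ph$ and $G$ by $PGP^*$, and leaves $h^*G^{-1}h$
unchanged. Therefore $\mu_K$ depends only on $V$. The function $h^*G^{-1}h$
is the Bergman kernel mentioned in the introduction.

\begin{theorem}\label{thm:rule}
The rule in Equation~\ref{eq:rule} has the following properties.
\begin{enumerate}
\item[(a)] If $K$ is admissible, then $\pi_K$ is proper and has the same
null sets as $d$-dimensional volume on $K$.
\item[(b)] Let $K_1,\ldots,K_r$ be any factorization of $K$. Then $K$ is
admissible if and only if every $K_j$ is. In that case, the factors are
independent under $\pi_K$, with distributions $\pi_{K_1},\ldots,\pi_{K_r}$.
\item[(c)] Let $E_1,\ldots,E_r$, $r\ge2$, be disjoint nonempty subsets of
$\cX$. Let $K$ consist of the functions equal to $\theta_k$ on $E_k$ and to
$1$ elsewhere, where $\theta$ ranges over the open probability simplex.
Then $K$ is admissible, and $\pi_K$ is Dirichlet with parameters
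$\sum_{\x\in E_k}\alpha(\x)$.
\end{enumerate}
\end{theorem}

\Proof (a) The $\phi_i$ are linearly independent and $A\ne0$, so $A^{1/2}h$
vanishes only on a proper subvariety. This proves the claim about null
sets. On $K$ we have $0<q(\x)\le1$, and hence
$\prod_{\x}q(\x)^{\alpha(\x)}\le F^{\eps}$ whenever
$0<\eps\le\min_{\x}\alpha(\x)$. Near a real point of a resolution,
Lemma~\ref{lem:omega} bounds the density of $|F|^{\eps}\mu_K$ by a constant
times
\[
\prod_{a_j>0}|z_j|^{\eps a_j-1}\prod_{a_j<0}|z_j|^{\eps a_j}.
\]
This is locally integrable on $\R^d$ for small $\eps$, and the set of real
points of $\tV$ is compact. Thus $\pi_K$ is proper.

(b) Let $V_j$ be the closure of $K_j$. The set $\prod_jK_j$ is Zariski dense
in $\prod_jV_j$. Hence multiplication maps $\prod_jV_j$ onto a dense subset
of $V$ and has a rational inverse, so it is birational. Under this map
$F=F_1\cdots F_r$, where $F_j$ is the weight of $K_j$. A product of
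resolutions $\tV_j$ is therefore a resolution for $K$, and its set $B$ is
the union of the preimages of the sets $B_j$. The sections of an external
tensor product of line bundles form the tensor product of the spaces of
sections. By Lemma~\ref{lem:omega},
\[
\Omega(K)=\Omega(K_1)\otimes\cdots\otimes\Omega(K_r),
\]
which proves the first claim. In a product basis, Fubini's theorem gives
$G=G_1\otimes\cdots\otimes G_r$. A tensor product of nonzero matrices is
nonzero, so $A=A_1\otimes\cdots\otimes A_r$ in Equation~\ref{eq:A}. Thus
$\mu_K=\mu_{K_1}\times\cdots\times\mu_{K_r}$. The remaining two terms in
the definition of $\pi_K$ also factor.

(c) Write $\theta_k=u_k/(u_1+\cdots+u_r)$, with $u$ in the projective space
$\mathbb{P}^{r-1}$. The function $F=\prod_k\theta_k^{|E_k|}$ vanishes on the
$r$ coordinate hyperplanes and has a pole on $\sum_ku_k=0$. These
hyperplanes are in general position, so $\mathbb{P}^{r-1}$ is a resolution.
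The form
\[
\frac{d\theta_1\wedge\cdots\wedge d\theta_{r-1}}{\theta_1\cdots\theta_r}
=\pm\, d\log\frac{u_1}{u_r}\wedge\cdots\wedge d\log\frac{u_{r-1}}{u_r}
\]
has simple poles on the coordinate hyperplanes and no other poles or zeros.
Dividing a member of $\Omega(K)$ by it gives a regular function on
$\mathbb{P}^{r-1}$, which is a constant. Hence
$\mu_K\propto d\theta/\prod_k\theta_k$. \qed

\medskip
The rule is local. If the members of $K$ depend only on some of the
variables, then $F$ is a power of the corresponding product over the
configurations of those variables. Taking a power of $F$ rescales $\eps$
and changes $\mu_K$ by a constant. Thus $\pi_K$ can be computed without
reference to the other variables, from $\alpha$ and a margin of $p_0$.

\section{Consistency of the Assumptions}\label{sec:consis}

It remains to show that $M(S)$ is always admissible. We use two known
results. The first describes $M(S)$ algebraically. Label one value of each
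observed variable $0$, and let $O(\x)$ be the set of variables whose value
in $\x$ is not $0$.

\begin{theorem}[Evans, 2018; Evans and Richardson, 2019]\label{thm:er}
For every structure $S$, there is a collection of nonempty sets
$H\subseteq\U$ called heads, a tail $T(H)\subseteq\U$ for each head, and a
partition $[J]$ of each $J\subseteq\U$ into heads, with the following
properties. Introduce a parameter $\theta_H(\y_H|\x_{T(H)})$ for every head,
every configuration $\y_H$ without zeros, and every configuration of the
tail. Let $d$ be the number of parameters, and put
\begin{equation}\label{eq:mobius}
f_{\x}(\theta)=\sum_{J\supseteq O(\x)}(-1)^{|J\setminus O(\x)|}
\sum_{\y_J}\ \prod_{H\in[J]}\theta_H(\y_H|\x_{T(H)}),
\end{equation}
where $\y_J$ ranges over the configurations without zeros that agree with
$\x$ on $O(\x)$. Then there is a map $g$, whose components are ratios of
polynomials with positive coefficients, such that $p=f(g(p))$ for every
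$p\in M(S)$. Moreover, $M(S)$ has dimension $d$.
\end{theorem}

\noindent Equation~\ref{eq:mobius} is the parameterization of the nested
Markov model by Evans and Richardson. Their parameters are computed from
$p$ by summing, multiplying, and dividing. Evans proves that $M(S)$ lies in
the nested model and has the same dimension. The set $M(S)$ is
semialgebraic, because a bounded number of hidden states suffices (Rosset
et al., 2018; Fraser, 2020).

The second result produces differential forms from topology.

\begin{theorem}[Deligne, 1971]\label{thm:deligne}
Let $\tV$ be a smooth complex projective variety of dimension $d$, and let
$B$ be a divisor with simple normal crossings. Suppose that $B$ is given by
$t_1\cdots t_d=0$ in local coordinates at some point, and let
$\Gamma=\{|t_1|=\cdots=|t_d|=\delta\}$ for small $\delta$. If the class of
$\Gamma$ in $H_d(\tV\setminus B;\C)$ is not zero, then there is a $d$-form
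$\phi$, with at most simple poles along $B$ and no other poles, such that
$\int_\Gamma\phi\ne0$.
\end{theorem}

\noindent This statement combines three facts from Sections 2.3 and 3.2 of
Deligne's paper. Integration over $\Gamma$ is a multiple of the iterated
residue, which is a morphism of mixed Hodge structures from
$H^d(\tV\setminus B)$ to a one-dimensional structure of type $(d,d)$. Such
morphisms are strict for the Hodge filtration, so a nonzero one is nonzero
on the $d$th step of that filtration. That step consists of the forms
described in the theorem.

\begin{theorem}\label{thm:adm}
For every structure $S$, the model $M(S)$ is an admissible mechanism.
\end{theorem}

\Proof We enlarge $M(S)$ to a region of $\R^d$ on whose boundary $F$
vanishes, find a corner of this region, and apply
Theorem~\ref{thm:deligne} at the corner.

{\em The region.} The closure of $f(\C^d)$ is irreducible, has dimension at
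most $d$, and contains $M(S)$. It therefore equals the closure $V$ of
$M(S)$, and $M(S)$ is a mechanism. The semialgebraic set $g(M(S))$ is mapped
by $f$ onto a set of dimension $d$, so it has interior in $\R^d$. On this
set,
\begin{equation}\label{eq:ident}
g(f(\theta))=\theta,\qquad \sum_{\x}f_{\x}(\theta)=1.
\end{equation}
Hence Equations~\ref{eq:ident} are identities of rational functions, and
$f$ is a birational map from $\C^d$ to $V$. From now on $F=\prod_{\x}f_{\x}$.

Let $\Theta$ be the open set of $\theta\in\R^d$ at which every $f_{\x}$ is
positive. The map $g$ is continuous and positive on the open simplex. By
Equations~\ref{eq:ident}, $\Theta$ lies in the positive orthant.
Furthermore,
\begin{equation}\label{eq:compact}
\{\theta\in\Theta: F(\theta)\ge c\}\ \mbox{ is compact for every }c>0.
\end{equation}
Indeed, $f_{\x}\ge F$ on $\Theta$. So this set is defined in $\R^d$ by the
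closed conditions $F\ge c$ and $f_{\x}\ge c$, and it lies in the image under
$g$ of a compact subset of the open simplex.

{\em The corner.} Give each parameter of the head $H$ the degree $|H|$.
Because $[J]$ is a partition of $J$, a monomial indexed by $J$ in
Equation~\ref{eq:mobius} has degree $|J|$. Thus $f_{\x}$ has exactly one
monomial of least degree, the one with $J=O(\x)$, and its coefficient is
$1$. Call it the leading monomial.

Consider all assignments of positive real degrees to the $d$ parameters
under which, in each $f_{\x}$, the leading monomial has smaller degree than
every other monomial. These assignments form a nonempty open cone in
$\R^d$. Such a cone contains a basis $w^1,\ldots,w^d$ of $\mathbb{Z}^d$:
choose a primitive integer vector $w^1$ in the cone, complete it to a
basis, and add a large multiple of $w^1$ to each of the other vectors.
Number the parameters $\theta_1,\ldots,\theta_d$, and substitute
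\[
\theta_l=\prod_{j=1}^d t_j^{\,w^j_l}.
\]
This substitution is birational, and is a diffeomorphism of the positive
orthant. We regard $\Theta$ as a subset of the positive orthant of the
coordinates $t$. In $f_{\x}$, every other monomial has a larger exponent of
each $t_j$ than the leading monomial. Hence
\[
f_{\x}=m_{\x}(t)\,\bigl(1+t_1\cdots t_d\,P_{\x}(t)\bigr),
\]
where $m_{\x}$ is a monomial and $P_{\x}$ is a real polynomial. If $O(\x)$
is not empty, then $m_{\x}$ is divisible by every $t_j$. Consequently, near
$t=0$ the zero set of $F$ is $t_1\cdots t_d=0$, and $\Theta$ contains the
point $(\delta,\ldots,\delta)$ for every small $\delta>0$.

{\em The form.} Embed the space $\C^d$ of the coordinates $t$ in
$\mathbb{P}^d$. There is a resolution $\tV\to\mathbb{P}^d$ that is an
isomorphism wherever the zeros and poles of $F$ already have simple normal
crossings (Szab\'o, 1994). In particular, it is an isomorphism near $t=0$
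and near $\Theta$. Thus $\Theta$ is an oriented real $d$-dimensional
submanifold of $\tV\setminus B$, without boundary.

This submanifold is a closed subset of $\tV\setminus B$. To see this, note
that $1/F$ is holomorphic on $\tV\setminus B$. If a sequence in $\Theta$
converges in $\tV\setminus B$, then $F$ is bounded away from zero along it,
and its limit lies in $\Theta$ by Statement~\ref{eq:compact}.

The torus $\Gamma=\{|t_1|=\cdots=|t_d|=\delta\}$ meets $\Theta$ in the single
point $(\delta,\ldots,\delta)$, because $\Theta$ lies in the positive
orthant. The tangent spaces there are $i\R^d$ and $\R^d$, so the
intersection number is $\pm1$. The intersection number of a compact cycle
with a properly embedded oriented submanifold depends only on the homology
class of the cycle. Hence $\Gamma$ is not zero in $H_d(\tV\setminus B;\C)$.
Theorem~\ref{thm:deligne} gives a nonzero form, which belongs to
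$\Omega(M(S))$ by Lemma~\ref{lem:omega}. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:main}:} Let $\mu_S$ be the
restriction of $\mu_{M(S)}$ to $M(S)$. It exists by Theorem~\ref{thm:adm}.
Part (a) is Theorem~\ref{thm:rule}(a). Assumption~\ref{ass:le} holds because
$\pi_S$ is defined from the set $M(S)$ alone.

By Equations~\ref{eq:tian}, each $K_C$ is the image of $M(S)$ under a
rational map defined on $M(S)$, and its members take values in $(0,1]$.
Hence the $K_C$ are mechanisms, and they form a factorization of $M(S)$. By
Theorem~\ref{thm:rule}(b), the $q_C$ are independent under $\pi_S$, and
$q_C$ has the distribution $\pi_{K_C}$. This proves Assumptions~\ref{ass:pi}
and \ref{ass:pm}.

If $S$ has no hidden variables, then $M(S)$ has a finer factorization, with
one factor for each node $X_i$ and each parent configuration ${\bf pa}_i^j$.
This factor is the mechanism of Theorem~\ref{thm:rule}(c), with $E_k$ the
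event that $X_i=x_i^k$ and the parents equal ${\bf pa}_i^j$. Parts (b) and
(c) of that theorem give the BDe prior. \qed

\section{The Marginal Likelihood}\label{sec:ml}

For an admissible mechanism $K$ and a positive function $\beta$ on $\cX$,
put
\[
I_K(\beta)=\int_K\prod_{\x}q(\x)^{\beta(\x)}\,\mu_K(dq).
\]
The posterior has the form of the prior, with $\alpha(\x)+N(\x)$ in place of
$\alpha(\x)$. Equation~\ref{eq:ml} becomes
\begin{equation}\label{eq:score}
p(D|S)=\prod_C\frac{I_{K_C}(\alpha p_0+N)}{I_{K_C}(\alpha p_0)}.
\end{equation}
The factor for $C$ uses only the counts for the observed members and
observed parents of $C$. When $C$ is a single observed node, it is the
familiar ratio of gamma functions. A local change to a structure affects
only the factors of the districts that it alters.

Suppose that $M(S)$ is a subset of full dimension in $M(S')$, where $S'$ has
no hidden variables. The two models have the same Zariski closure, so
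$\pi_S$ is the BDe prior of $S'$ truncated to $M(S)$, and
\[
p(D|S)=p(D|S')\,\frac{\Pr(p\in M(S)\,|\,D,S')}{\Pr(p\in M(S)\,|\,S')}.
\]
This covers the instrumental-variable example, with $S'$ complete.

We next describe what the marginal likelihood can distinguish in large
samples. Let $D_m$ consist of the first $m$ cases of an infinite random
sample from $p$.

\begin{theorem}\label{thm:limit}
Let $M_1$ and $M_2$ be the models of structures $S_1$ and $S_2$. For almost
every $p\in M_1$, the ratio $p(D_m|S_2)/p(D_m|S_1)$ converges with
probability one. If $M_1$ and $M_2$ have the same Zariski closure and
$p\in M_2$, the limit is $I_{M_1}(\alpha p_0)/I_{M_2}(\alpha p_0)$.
Otherwise, it is $0$.
\end{theorem}

\Proof Let $P_j$ be the law of the infinite sample when $p$ is drawn from
$\pi_{S_j}$. By the martingale convergence theorem for likelihood ratios,
the ratio converges $P_1$-almost surely to the density of the absolutely
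continuous part of $P_2$ with respect to $P_1$. The distribution $p$ is a
function of the infinite sample, and the law of the sample given $p$ is the
same under $P_1$ and $P_2$. So the limit is the density, at $p$, of the
absolutely continuous part of $\pi_{S_2}$ with respect to $\pi_{S_1}$.

If the closures differ, their intersection is a proper subvariety of at
least one of them, and the two priors are mutually singular. If the
closures agree, so do the reference measures, and the density is read from
Equation~\ref{eq:rule}. Finally, the null sets of $\pi_{S_1}$ are those of
volume on $M_1$. \qed

\medskip
Thus a difference in equality constraints is eventually detected with
certainty. When two models differ only in inequality constraints and both
contain $p$, the one with the smaller mass $I_M(\alpha p_0)$ is favored by a
finite factor.

\section{Priors for Other Likelihoods}\label{sec:other}

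Theorem~\ref{thm:rule} applies to every admissible model, however it is
described. Likelihood equivalence therefore holds between different classes
of graphical models as well as within each class.

First, the positive distributions that satisfy the conditional
independencies of an acyclic directed mixed graph have a parameterization
with all the properties in Theorem~\ref{thm:er}, for a different choice of
heads and tails (Evans and Richardson, 2014). The proof of
Theorem~\ref{thm:adm} applies unchanged. Hence these models are admissible,
including those of maximal ancestral graphs without selection variables.

A second criterion allows hidden variables with prescribed numbers of
states. Let ${\bf Y}$ and ${\bf W}$ be disjoint subsets of $\U$, and let $K$
be a mechanism whose members are conditional distributions $q(\y|\w)$. Say
that $K$ has {\em free intercepts} if it is closed under multiplying $q$ by
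any positive function of one variable in ${\bf Y}$ and then renormalizing
for each $\w$.

\begin{theorem}\label{thm:free}
A mechanism with free intercepts is admissible. If, in addition, its log
odds $\log\,[q(\y|\w)/q(0|\w)]$ fill a linear space defined by equations
with integer coefficients, then $\mu_K$ is a multiple of Lebesgue measure on
that space.
\end{theorem}

\Proof The odds $o(\y,\w)=q(\y|\w)/q(0|\w)$ are birational coordinates. Let
$V'$ be the closure of $K$ in these coordinates, within the set where all
odds are nonzero. For $X_i\in{\bf Y}$ and $k\ne0$, let $t_{ik}$ be the odds,
at $\w=0$, of the configuration in which $X_i=k$ and the rest of ${\bf Y}$ is
$0$. Put $t_{i0}=1$, and define $c$ by
\[
o(\y,\w)=c(\y,\w)\prod_{X_i\in{\bf Y}}t_{iy_i}.
\]
Changing the intercepts rescales the $t_{ik}$ arbitrarily and fixes $c$.
Thus $V'$ is the product of a complex torus, with coordinates $t$, and a
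variety $V_0$, with coordinates $c$. Choose $\dim V_0$ algebraically
independent coordinates $c_l$ on $V_0$. Let $\phi$ be the wedge product of
all $d\log t_{ik}$, $k\ne0$, and all $d\log c_l$. It is a nonzero $d$-form.

We have $F=\prod_{\x}o(\y,\w)/s(\w)$, where $s(\w)=\sum_{\y}o(\y,\w)$. Let
$b(\w)=\max_{\y}|o(\y,\w)|$. For $0<\sigma<1$ and complex $u,v$, the average
of $|u+ve^{i\varphi}|^{-\sigma}$ over $\varphi$ is at most a constant times
$\max(|u|,|v|)^{-\sigma}$, because
$|u+ve^{i\varphi}|\ge\max(|u|,|v|)\,|\sin(\varphi-\varphi_0)|$ for some
$\varphi_0$. The sum $s(\w)$ has degree at most one in each $t_{ik}$, and its
terms are distinct monomials in $t$. Applying the bound to one coordinate
at a time, we find that the average of $|s(\w)|^{-\sigma}$ over the arguments
of $t$ is at most a constant times $b(\w)^{-\sigma}$.

Take $\sigma=2\eps|\cX|<1$. By H\"older's inequality, the average of
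$|F|^{2\eps}$ over the arguments of $t$ is at most a constant times
\[
\prod_{\x}\left(\frac{|o(\y,\w)|}{b(\w)}\right)^{2\eps}
\le\exp\Bigl(-2\eps\max_{\y,\w}\bigl|\log|o(\y,\w)|\bigr|\Bigr).
\]
The last inequality holds because every factor is at most $1$ and
$o(0,\w)=1$. The quantities $\log|t_{ik}|$ and $\log|c_l|$ are linear
combinations of the $\log|o(\y,\w)|$, so the bound decays exponentially in
them. The map $(t_{ik},c_l)$ from $V'$ to $(\C\setminus\{0\})^d$ is
generically finite, and $\phi\bar\phi$ is the pullback of Haar measure. Hence
the integral in Equation~\ref{eq:omega} is finite, and $K$ is admissible.

Under the additional hypothesis, $V'$ is itself a torus and $\phi$ is its
invariant form. On a smooth projective toric compactification, $\phi$ has
simple poles along the whole boundary and no other poles or zeros. The
necessary Condition~\ref{eq:order} holds on any smooth variety birational to
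$V$, and $F$ has no zeros on $V'$. So every member of $\Omega(K)$ is $\phi$
times a function without poles, that is, a constant multiple of $\phi$. \qed

\medskip
The observed margin of any Markov network has free intercepts, whatever the
numbers of states of its hidden variables. The same is true of Bayesian
networks without v-structures, such as latent class models and latent
trees. Sigmoid local likelihoods for binary variables, which Heckerman and
Geiger (1995) had to exclude, also have free intercepts. For hierarchical
log-linear models, the second part of the theorem shows that our rule gives
the conjugate prior of Diaconis and Ylvisaker (1979), studied by Massam et
al.\ (2009).

\section{From Districts to Nodes}\label{sec:nodes}

One might hope to keep independence and modularity for the parameters of
the individual nodes, hidden nodes included. The next theorem shows that
this cannot be done, even for the uniform prior network and with arbitrary
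priors on the parameters that involve hidden variables.

\begin{theorem}\label{thm:nogo}
Let $\U=\{X,Y,Z\}$, and let these variables be independent under $p_0$. Give
the hidden variable $L$ any state space with at least as many states as
$Y$. Then no assignment of priors to node parameters makes the parameters of
different nodes independent, gives the same prior to a node whenever it has
the same parents, satisfies Assumption~\ref{ass:le}, and equals the BDe prior
on structures without hidden variables.
\end{theorem}

\Proof Let $S_1$ be $Z\to X\leftarrow L\to Y$, and let $S_2$ be $S_1$ without
the arc $L\to Y$. The nodes $L$ and $X$ have the same parents in both. So
for fixed $x$ and $z$, the quantity $\eta=p(x|z)=\sum_l p(l)p(x|z,l)$ would
have the same prior under $S_1$ and $S_2$. Put $a=p_0(x)$ and $c=p_0(z)$.

The structure $S_2$ has the same model as $Z\to X$ with $Y$ isolated. Under
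the BDe prior for that structure, $\eta$ has variance $a(1-a)/(\alpha c+1)$.

The structure $S_1$ has the same model as $Z\to X\leftarrow Y$, because it
makes $Y$ and $Z$ independent and $L$ can be a copy of $Y$. Under the BDe
prior for that structure, $\eta=\sum_y\theta_y\theta_{x|yz}$, where the
$\theta_{x|yz}$ are independent of each other and of $(\theta_y)$, and all
have mean $a$. Hence $\eta$ has variance
\[
\sum_y{\rm E}(\theta_y^2)\,{\rm Var}(\theta_{x|yz})
=\frac{a(1-a)}{\alpha+1}\sum_y p_0(y)\,
\frac{\alpha p_0(y)+1}{c\,\alpha p_0(y)+1}
<\frac{a(1-a)}{\alpha c+1}.
\]
The inequality holds because $(v+1)/(cv+1)$ is strictly increasing in $v>0$
when $0<c<1$. The two variances differ, which is a contradiction. \qed

\section{Discussion}

Hidden variables do not force a choice between likelihood equivalence and a
marginal likelihood that decomposes into local terms. Both follow from a
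rule that looks only at the set of distributions and respects every
factorization of it. The Dirichlet prior and the BDe formula are what this
rule produces on products of simplices. Nothing about the hidden variables
has to be assessed.

Several limitations remain. The rule is not claimed to be the only one with
these properties. For example, on a finite collection of models, the same
proofs work with a fixed small $\eps$ in place of the limit. We do not give
an efficient way to evaluate Equation~\ref{eq:score} for a general district.
For networks that have v-structures and hidden variables with prescribed
small numbers of states, Theorem~\ref{thm:rule} applies whenever the model is
admissible, but we have not shown that it always is. Finally, our
construction is for discrete observed variables, and we do not know its
counterpart for Gaussian networks.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
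\item Ansanelli, M., Wolfe, E., and Spekkens, R. (2025). The observational
partial order of causal structures with latent variables. arXiv preprint.
\item Arkani-Hamed, N., Bai, Y., and Lam, T. (2017). Positive geometries and
canonical forms. {\em J. High Energy Phys.} 2017(11), 39.
\item Borinsky, M., Sattelberger, A.-L., Sturmfels, B., and Telen, S.
(2023). Bayesian integrals on toric varieties. {\em SIAM J. Appl. Algebra
Geom.} 7, 77--103.
\item Brown, F. and Dupont, C. (2025). Positive geometries and canonical
forms via mixed Hodge theory. arXiv:2501.03202.
\item Chickering, D. (1995). A transformational characterization of
equivalent Bayesian network structures. {\em Proc. 11th UAI}, 87--98.
\item Chickering, D. and Heckerman, D. (1997). Efficient approximations for
the marginal likelihood of Bayesian networks with hidden variables. {\em
Machine Learning} 29, 181--212.
\item Dawid, A. P. and Lauritzen, S. (1993). Hyper Markov laws in the
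statistical analysis of decomposable graphical models. {\em Ann. Statist.}
21, 1272--1317.
\item Dawid, A. P. and Lauritzen, S. (2001). Compatible prior distributions.
In {\em Bayesian Methods with Applications to Science, Policy and Official
Statistics}, 109--118.
\item Deligne, P. (1971). Th\'eorie de Hodge, II. {\em Publ. Math. IH\'ES}
40, 5--57.
\item Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for
exponential families. {\em Ann. Statist.} 7, 269--281.
\item Evans, R. (2016). Graphs for margins of Bayesian networks. {\em Scand.
J. Statist.} 43, 625--648.
\item Evans, R. (2018). Margins of discrete Bayesian networks. {\em Ann.
Statist.} 46, 2623--2656.
\item Evans, R. and Richardson, T. (2014). Markovian acyclic directed mixed
graphs for discrete data. {\em Ann. Statist.} 42, 1452--1482.
\item Evans, R. and Richardson, T. (2019). Smooth, identifiable supermodels
of discrete DAG models with latent variables. {\em Bernoulli} 25, 848--876.
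\item Fraser, T. (2020). A combinatorial solution to causal compatibility.
{\em J. Causal Inference} 8, 22--53.
\item Heckerman, D. and Geiger, D. (1995). Likelihoods and parameter priors
for Bayesian networks. Revised 2021, arXiv:2105.06241.
\item Heckerman, D., Geiger, D., and Chickering, D. (1995). Learning
Bayesian networks: The combination of knowledge and statistical data. {\em
Machine Learning} 20, 197--243.
\item Hironaka, H. (1964). Resolution of singularities of an algebraic
variety over a field of characteristic zero. {\em Ann. of Math.} 79,
109--326.
\item Kobayashi, S. (1959). Geometry of bounded domains. {\em Trans. Amer.
Math. Soc.} 92, 267--290.
\item Massam, H., Liu, J., and Dobra, A. (2009). A conjugate prior for
discrete hierarchical log-linear models. {\em Ann. Statist.} 37, 3431--3467.
\item Pearl, J. (1995). On the testability of causal models with latent and
instrumental variables. {\em Proc. 11th UAI}, 435--443.
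\item Richardson, T., Evans, R., and Robins, J. (2011). Transparent
parametrizations of models for potential outcomes. {\em Bayesian Statistics
9}, 569--610.
\item Rosset, D., Gisin, N., and Wolfe, E. (2018). Universal bound on the
cardinality of local hidden variables in networks. {\em Quantum Inf.
Comput.} 18, 910--926.
\item Silva, R. and Ghahramani, Z. (2009). The hidden life of latent
variables: Bayesian learning with mixed graph models. {\em J. Mach. Learn.
Res.} 10, 1187--1238.
\item Sturmfels, B. and Telen, S. (2021). Likelihood equations and
scattering amplitudes. {\em Algebraic Statistics} 12, 167--186.
\item Szab\'o, E. (1994). Divisorial log terminal singularities. {\em J.
Math. Sci. Univ. Tokyo} 1, 631--639.
\item Tian, J. and Pearl, J. (2002). On the testable implications of causal
models with hidden variables. {\em Proc. 18th UAI}, 519--527.
\item Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal
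models. {\em Proc. 6th UAI}, 220--227.
\end{list}

\end{document}
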